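\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{How Many Seeds Does Secure Aggregation Need to Amplify Concentrated Differential Privacy?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In private federated learning, secure aggregation lets $r$ selected devices share the noise that each would otherwise add alone. This divides the squared error by $r$. Hu, Guo and Gong obtain this gain with one upload per device, by having each of the $n$ enrolled devices store a pseudorandom seed for every other device. We determine how far this storage can be reduced. We model the pseudorandom function as a random oracle, and we allow arbitrary uploads, arbitrary decoding, and arbitrarily correlated keys drawn independently of the oracle. Suppose that the model is high-dimensional and that $c$ devices collude with the server, where $r\ll c\ll n$. We prove that with storage for $a(c/r)\ln r$ seeds, the best possible gain under zero-concentrated differential privacy is $r^{\min\{a,1\}+o(1)}$. The full gain therefore has a sharp threshold at $(c/r)\ln r$ seeds, and half of that storage gives only its square root. The same method gives the optimal storage, including the leading constant, for exact secure aggregation.
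\end{abstract}

\section{Introduction}
Phones and other edge devices hold data that are useful for learning but too sensitive to collect. \emph{Federated learning} \cite{fedavg} leaves these data in place. In each round a server selects $r$ out of $n$ devices and averages their updates. The population is usually much larger than the selected set, so a device cannot know in advance whose updates will be averaged with its own.

The updates can still expose individual records. If the server is untrusted and each device protects itself with noise, the sum contains $r$ times the noise variance that a trusted server would add. Hu, Guo and Gong \cite{hgg} remove this factor by combining zero-concentrated differential privacy (zCDP) with secure aggregation \cite{bonawitz}. At enrollment, every pair of devices agrees on a seed. Once the selected set is announced, each selected device expands its seeds with a pseudorandom function (PRF) and uploads one masked vector. The cost is that every device stores $n-1$ seeds.

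Earlier work suggests that less storage should suffice, but does not say how much is necessary. Against $c$ colluders, Blom's scheme \cite{blom} compresses all pairwise seeds into the space of $c+1$. This is optimal if every pair needs a perfectly secret key \cite{blundo}, but an aggregation protocol need not produce pairwise keys at all. Lower bounds for secure summation \cite{zs-selection,zs-collusion} concern exact sums and unbounded attackers, so they do not cover PRFs. Moreover, differential privacy permits both leakage and error, and a protocol might use this freedom to manage with much shorter keys.

In this paper we find the trade-off between storage and the privacy gain of aggregation. The \emph{gain} is the factor by which a protocol reduces the squared error of local Gaussian noise at the same privacy level. Informally, storage for $k$ seeds gives an optimal gain of
\[
\min\{r,\;e^{kr/c}\}^{1+o(1)}.
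\]
Our contributions are the following.
\begin{itemize}
\item We prove a lower bound for every one-upload protocol that uses the PRF as a black box after enrollment (Theorem~\ref{thm:lower}). It does not assume pairwise keys, additive masks, Gaussian noise or unbiased decoding. This is our main result. To our knowledge, no storage lower bound was known for this class of protocols.
\item We match the bound by combining grid-based key predistribution \cite{liuning} with a rule for allocating noise (Theorem~\ref{thm:upper}). In particular, the $n-1$ seeds of \cite{hgg} can be reduced to about $(c/r)\ln r$ while keeping a gain of $(1-o(1))r$, and no further (Corollary~\ref{cor:main}).
\item We show that exact secure aggregation with failure probability $\delta$ takes $(1+o(1))(c/r)\ln(1/\delta)$ seeds when $\ln r\ll\ln(1/\delta)\ll r$ (Theorem~\ref{thm:exact}). For smaller $\delta$ and $c$ close to $n$, the same theorem shows that one seed per pair is asymptotically optimal.
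\end{itemize}

Section~\ref{sec:pre} recalls the tools we use, and Section~\ref{sec:model} defines the problem. Sections~\ref{sec:scheme} and~\ref{sec:privacy} describe and analyze the scheme. Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:con} concludes. The proofs are in the appendix.

\section{Preliminaries}\label{sec:pre}
Two datasets are adjacent if they differ by the replacement of one record. We write $R_\alpha$ for the R\'enyi divergence of order $\alpha$. Two random variables are \emph{$\delta$-close} if their laws have total variation distance at most $\delta$.

\begin{definition}[zCDP \cite{bs}]
A mechanism $\mathcal M$ is $\rho$-zCDP if $R_\alpha(\mathcal M(D)\|\mathcal M(D'))\le\rho\alpha$ for all adjacent $D,D'$ and all $\alpha>1$.
\end{definition}

\begin{lemma}[\cite{bs}]\label{lem:zcdp}
Adding $\mathcal N(0,\sigma^2\mathbf I_d)$ to a function of $L_2$-sensitivity $\Delta_2$ is $\Delta_2^2/(2\sigma^2)$-zCDP. Post-processing and data-independent mixtures preserve $\rho$-zCDP. If $\mathcal M$ is $\rho$-zCDP and $D,D'$ differ in $h$ records, then $R_\alpha(\mathcal M(D)\|\mathcal M(D'))\le h^2\rho\alpha$.
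\end{lemma}

\begin{lemma}[\cite{blom,blundo}]\label{lem:blom}
Let $\phi(x,y)$ be a uniformly random symmetric polynomial over a finite field, of degree at most $q$ in each variable. Let $C$ be a set of at most $q$ field elements and let $i,l\notin C$. Then $\phi(i,l)$ is uniform given $(\phi(u,\cdot))_{u\in C}$.
\end{lemma}

\section{System Modeling and Problem Formulation}\label{sec:model}
\subsection{Aggregation from Stored Seeds}
Each of $n$ devices holds a dataset $D_i$ of $m$ records. We study one round, in which a set $\Omega$ of $r\ge2$ devices is selected. We identify each record with its gradient $\xi\in\mathbb R^d$ at the current model, and assume $\|\xi\|\le G$ as in \cite{hgg}. The server wants to estimate
\[
S=\sum_{i\in\Omega}g_i,\qquad g_i=\frac1m\sum_{\xi\in D_i}\xi .
\]
The linear loss $\langle\theta,\xi\rangle$ realizes every such instance. For this loss, further local gradient steps only rescale $g_i$, so they do not avoid our lower bounds.

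The PRF is modeled as a random oracle $F$, whose values on distinct strings are independent uniform bits.

\begin{definition}[Seeded protocol]\label{def:protocol}
A seeded protocol with key length $\kappa$ and query bound $Q\ge1$ has three stages.
\begin{enumerate}
\item \emph{Enrollment:} A public string $P$ of any finite length and keys $K_1,\dots,K_n\in\{0,1\}^\kappa$ are drawn from an arbitrary joint distribution, independently of $F$ and the data.
\item \emph{Upload:} Each $i\in\Omega$ computes a finite string $Y_i$ from $(P,K_i,\Omega,D_i)$, using private coins and at most $Q$ queries to $F$.
\item \emph{Decoding:} The server computes $\hat S$ from $P$, $\Omega$ and the uploads, using coins and at most $Q$ queries to $F$.
\end{enumerate}
\end{definition}

By Lemma~\ref{lem:zcdp}, a device acting alone obtains $\rho$-zCDP by adding Gaussian noise of variance $\sigma_0^2=2G^2/(m^2\rho)$ to each coordinate. The sum then has squared error $rd\sigma_0^2$. We therefore define the \emph{gain} of a protocol as
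\[
A=\frac{rd\sigma_0^2}{\sup_{\Omega,D}\E\|\hat S-S\|^2}.
\]
With one full-batch step, the scheme of \cite{hgg} has $A=r$ up to rounding.

\subsection{Threat Model}
All parties follow the protocol. The server colludes with a set $C$ of at most $c\le n-r$ devices, of which at most $c_0$ are selected. The other devices are called honest. The sets $C$ and $\Omega$ are arbitrary, but are fixed independently of enrollment.

An \emph{attacker} sees $P$, $\Omega$, all uploads, and the keys $K_C$, data and coins of the colluders. It may make $2^\lambda$ oracle queries and is otherwise unbounded. Its \emph{view} consists of all this information, its own coins and the oracle's answers. A seed needs about $\lambda$ bits to resist such an attacker, so we count a key as $k=\kappa/\lambda$ seeds.

\begin{definition}\label{def:private}
A seeded protocol is $(\rho,\delta)$-private if, for every admissible $(C,\Omega)$ and every attacker, there is a mechanism $\mathcal M$ that is $\rho$-zCDP in the honest devices' records and such that the view is $\delta$-close to $\mathcal M(D)$ for all $D$.
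\end{definition}

The slack $\delta$ accounts for events such as guessing a seed. We use the following regime for the asymptotic statements.

\begin{assumption}[Large population]\label{as:regime}
The parameters are functions of $r\to\infty$ with $r=o(c)$, $c=o(n)$, $c_0=o(r)$ and $\log(nQ/\delta)=o(\lambda)$. The bound $Q$ is large enough to run Algorithm~\ref{alg}.
\end{assumption}

This covers the uniform selection used in \cite{hgg}. If $c=o(n)$ and $\ln(1/\delta)=o(r)$, Hoeffding's inequality shows that only $o(r)$ colluders are selected, except with probability $\delta$. Our lower bounds hold even when $c_0=0$.

\section{A Private Aggregation Scheme with Few Seeds}\label{sec:scheme}
\subsection{Reducing Storage with a Random Grid}
Place the devices independently and uniformly in the cells of a $b\times b$ grid, and let $\mu=r/b$. The positions are public and can be appended to the device identifiers. We call rows and columns \emph{lines}, and two devices on a common line \emph{neighbors}.

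Identify the devices with distinct elements of the field of size $2^{\bar\lambda}$, where $\bar\lambda=\lceil\lambda+\log_2(8n/\delta)\rceil$. For each line, an enrollment authority draws an independent polynomial $\phi$ as in Lemma~\ref{lem:blom}, with
\[
q=\left\lceil\big(1+(r/c)^{1/3}\big)\,c/b\right\rceil .
\]
Device $i$ stores $\phi(i,\cdot)$ for each of its two lines. Under Assumption~\ref{as:regime}, and for $\mu\ge1$, the key length is
\begin{equation}\label{eq:key}
\kappa=2(q+1)\bar\lambda=(2+o(1))\,\lambda\mu c/r.
\end{equation}
Neighbors $i<l$ share the seed $s_{il}=\phi(i,l)$, taken from their row if they share both lines. In round $t$ they read a mask $u_{il}\in\mathbb Z_M^d$ from $F(s_{il},i,l,t,\cdot)$, where $M$ is a power of two. This takes at most $rd\log_2M$ queries per device.

\subsection{Allocating the Noise}
A device with few selected neighbors cannot rely on their noise. Call a selected device \emph{lonely} if each of its two lines contains at most $\zeta$ other selected devices. Lonely devices add full local noise, and the others add a $1/r_0$ share. Given a constant $a>0$, we set
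\[
b=\Big\lfloor\frac{2r}{a\ln r}\Big\rfloor,\qquad
\alpha_0=\frac{\max\{c_0,1\}}r,\qquad
\zeta=\frac{\mu}{\sqrt{\ln(1/\alpha_0)}},\qquad
r_0=r-c_0-\frac r{\sqrt{\ln r}}.
\]
The rounding step is $w=\delta\sigma_0/(2r^{3/2}\sqrt d)$, and $M\ge2$ is the least power of two with $Mw\ge2r^2G$. Algorithm~\ref{alg} describes one round.

\begin{algorithm}[ht]
\caption{Private Aggregation on a Random Grid}\label{alg}
\begin{algorithmic}[1]
\STATE The server announces $\Omega$.
\FOR{each $i\in\Omega$}
\STATE Set $\sigma_i^2=\sigma_0^2$ if $i$ is lonely, and $\sigma_i^2=\sigma_0^2/r_0$ otherwise.
\STATE Draw $v_i\sim\mathcal N(g_i,\sigma_i^2\mathbf I_d)$ and set $z_i=\lfloor v_i/w\rfloor$ coordinatewise.
\STATE Upload $Y_i=z_i+\sum_{l>i}u_{il}-\sum_{l<i}u_{li}\bmod M$, where $l$ ranges over the selected neighbors of $i$.
\ENDFOR
\STATE The server represents $\sum_iY_i\bmod M$ in $[-M/2,M/2)^d$ and multiplies by $w$.
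\end{algorithmic}
\end{algorithm}

\section{Privacy Analysis}\label{sec:privacy}
A \emph{cluster} is a connected component of the neighbor relation on $\Omega\setminus C$. We first show that the attacker learns only the sum of each cluster. We then show that every cluster contains enough noise. The statements of this section hold under Assumption~\ref{as:regime} for all sufficiently large $r$.

\begin{lemma}\label{lem:mask}
Let $b$ be any grid size with $\mu=\Omega(\ln(r/\delta))$, and let the $z_i$ be any values computed without the keys or $F$. Then every attacker's view is $\delta/4$-close to a randomized function of the positions, the colluders' data and coins, and the sums of the $z_i$ modulo $M$ over the clusters.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{ap:mask}.\end{IEEEproof}

\begin{lemma}\label{lem:giant}
Fix $a,\Delta>0$ and let $\delta=r^{-\Delta}$. With probability at least $1-\delta/4$ over the positions, there is a cluster of at least $r_0$ devices that contains every honest selected device that is not lonely.
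\end{lemma}
\begin{IEEEproof}See Appendix~\ref{ap:giant}.\end{IEEEproof}

\begin{theorem}[Achievable Gain]\label{thm:upper}
Fix $a,\Delta>0$ and let $\delta=r^{-\Delta}$. Algorithm~\ref{alg} is $(\rho,\delta)$-private, has key length $(a+o(1))\lambda(c/r)\ln r$, and satisfies
\[
\frac1A\le\frac{1+o(1)}r+r^{-a+o(1)}.
\]
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{ap:upper}.\end{IEEEproof}

\section{Lower Bound Analysis}\label{sec:lower}
We now consider an arbitrary seeded protocol. Assumption~\ref{as:regime} is used only where stated. For $\delta\in(0,1)$, define
\begin{equation}\label{eq:pi}
\lambda'=\lambda-\log_2\frac{2^{13}r^8Q^4}{\delta^3},\qquad
p=\frac{\kappa}{(c+1)\lambda'},\qquad
\pi=\Big(1-p\,\frac{n-c-1}{n-c-r+1}\Big)_+^{\,r-1},
\end{equation}
where $(x)_+=\max\{x,0\}$. We assume throughout that $\lambda'>0$. Under Assumption~\ref{as:regime} with $k=o(c)$, we have $\pi=e^{-(1+o(1))kr/c}$.

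A general protocol has no graph of shared seeds, so we construct one from its key distribution. For a coalition $C$, let $V=(P,K_C)$. We say that distinct devices $i,l\notin C$ are \emph{linked} if their realized keys satisfy
\begin{equation}\label{eq:link}
L_{il}:=\frac{\Pr[K_i,K_l\mid V]}{\Pr[K_i\mid V]\Pr[K_l\mid V]}>2^{\lambda'+2}.
\end{equation}
A selected device is \emph{isolated} if it is linked to no other selected device. Links do not depend on $\Omega$, so short keys leave many selected devices isolated.

\begin{lemma}\label{lem:isolated}
There is $j\le c$ such that, for uniformly random disjoint sets $C$ and $\Omega$ of sizes $j$ and $r$, the expected number of isolated devices is at least $r\pi$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{ap:isolated}.\end{IEEEproof}

An isolated device's key may still be determined by the other selected keys taken together, and its upload may tell the server where to query $F$. The next lemma shows that neither possibility lets its error cancel against the errors of other devices. Either the error remains in the sum, or an attacker can find a short list containing a good guess of the device's input.

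\begin{lemma}\label{lem:main}
Draw $(C,\Omega)$ as in Lemma~\ref{lem:isolated}. Let the input of each $i\in\Omega$ be a fixed function of an independent uniform vector $x_i\in\{-1,1\}^d$, and let $\hat X\in\mathbb R^d$ be any fixed function of the decoder's output. There is an attacker that outputs, for each $i\in\Omega$, a list $\mathcal L_i$ of $2^\kappa$ vectors in $[-1,1]^d$ such that, for all $\beta\in(0,1)$,
\[
\E\Big\|\hat X-\sum_{i\in\Omega}x_i\Big\|^2\ge rd\,\big[(1-\beta)(\pi-\varepsilon_\beta)-\delta\big],
\qquad
\varepsilon_\beta:=\frac1r\,\E\,\#\Big\{i\in\Omega:\max_{y\in\mathcal L_i}\langle y,x_i\rangle>\beta d\Big\}.
\]
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{ap:main}.\end{IEEEproof}

Privacy rules out such lists when the model is large.

\begin{assumption}[Model size]\label{as:size}
$32\max\{\rho,\ \kappa+\ln(1/\delta)\}\le d\le m^2\rho/2$.
\end{assumption}

The first inequality says that the key is short compared with the update, which is the reason for using a PRF. The second is equivalent to $d\sigma_0^2\le G^2$, so that local noise does not exceed the gradient bound.

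\begin{theorem}[Limit on the Gain]\label{thm:lower}
Under Assumption~\ref{as:size}, every $(\rho,\delta)$-private seeded protocol satisfies
\[
\frac1A\ge\max\Big\{\frac{\pi-4\delta}{512},\ \frac{1-2\delta}{1024\,r}\Big\}.
\]
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{ap:lower}.\end{IEEEproof}

\begin{corollary}[Optimal Trade-off]\label{cor:main}
Fix $a>0$ and $\Delta>1$. Let $\delta=r^{-\Delta}$ and $\kappa=(a+o(1))\lambda(c/r)\ln r$. Under Assumptions~\ref{as:regime} and~\ref{as:size}, the optimal gain of a $(\rho,\delta)$-private seeded protocol is
\[
A^*=r^{\min\{a,1\}+o(1)}.
\]
If $a>1$, a gain of $(1-o(1))r$ is achievable.
\end{corollary}
\begin{IEEEproof}
Here $\pi=r^{-a+o(1)}$, and $\delta=o(\pi)$ if $a\le1$. Theorem~\ref{thm:lower} gives the upper bound on $A^*$. For achievability, apply Theorem~\ref{thm:upper} with a fixed $a'<a$ arbitrarily close to $a$.
\end{IEEEproof}

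Lemma~\ref{lem:main} also applies to secure aggregation without noise. Let the inputs lie in $\mathbb Z_M^d$, where $M>2r$ is a power of two. Call a seeded protocol \emph{$\delta$-secure} if two conditions hold for all inputs. First, it outputs their sum with probability at least $1-\delta$. Second, each attacker's view is $\delta$-close to a fixed randomized function of the honest selected devices' sum and the colluders' inputs.

\begin{theorem}[Exact Aggregation]\label{thm:exact}
If $d\ge32(\kappa+\ln(1/\delta))$, every $\delta$-secure seeded protocol satisfies
\begin{equation}\label{eq:exact}
\kappa\ge\lambda'(c+1)\,\frac{n-c-r+1}{n-c-1}\,\Big(1-(19r\delta)^{1/(r-1)}\Big).
\end{equation}
Under Assumption~\ref{as:regime}, if $\ln r\ll\ln(1/\delta)\ll r$ and $d\ge64\lambda(c/r)\ln(1/\delta)$, the minimum key length of a $\delta$-secure seeded protocol is $(1+o(1))\lambda(c/r)\ln(1/\delta)$.
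\end{theorem}
\begin{IEEEproof}See Appendix~\ref{ap:exact}.\end{IEEEproof}

If instead $\ln(1/\delta)\gg r$, $n-c\gg r$ and $\lambda'\sim\lambda$, then \eqref{eq:exact} requires $(1-o(1))c$ seeds. For $c=(1-o(1))n$, storing one seed per pair as in \cite{hgg} is then asymptotically optimal.

\section{Related Work}\label{sec:related}
Secure aggregation with pairwise masks is developed in \cite{bonawitz}. Bell et al.\ \cite{bell} and Ma et al.\ \cite{flamingo} use sparse masking graphs, but obtain the seeds through public-key agreement. Vithana et al.\ \cite{cordp} optimize correlated Gaussian noise for private mean estimation. These works do not give lower bounds on key storage.

Information-theoretic key rates have been studied for secure summation with collusion \cite{zs-sum}, user selection \cite{zs-selection,zs-collusion}, key distribution among users \cite{yi} and controlled leakage \cite{chou}. In these results the keys grow in proportion to the input length, which a PRF avoids. The closest results involving pseudorandom seeds are those of Gilboa and Ishai \cite{gi} and Cramer et al.\ \cite{cdi}. They concern the generation of prescribed correlations from independent seeds replicated among the parties. Our bounds allow arbitrarily correlated keys and require only a private estimate of the sum.

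The keys in Section~\ref{sec:scheme} are a randomized form of the grid scheme of Liu and Ning \cite{liuning}, which builds on \cite{blom,blundo}; see also \cite{du}. What we add to this construction is the noise rule, the analysis under device selection, and the proof of optimality.

The lower bound uses several earlier ideas. Beimel et al.\ \cite{bno} and Chan et al.\ \cite{css} show that parties with few communication partners behave as in the local model. Their graph is given by the communication pattern, whereas ours has to be extracted from the keys. Conditioning to reduce average pairwise mutual information is a standard device \cite{rt}. Learning shared oracle queries goes back to Impagliazzo and Rudich \cite{ir} and Barak and Mahmoody \cite{bm}, and repeated simulation was applied to one-round protocols by Sot\'akov\'a \cite{sotakova}. Haitner et al.\ \cite{hoz} used such techniques to limit two-party differential privacy without correlated keys. The steps particular to our proof are the links in \eqref{eq:link}, which do not depend on the selected set, and their conversion into an error bound in Lemma~\ref{lem:main}.

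\section{Conclusions}\label{sec:con}
We have determined the storage behind the factor-$r$ privacy gain of seeded secure aggregation. About $(c/r)\ln r$ seeds per device are necessary and sufficient, and a fraction $a<1$ of this storage gives a gain of $r^{a+o(1)}$.

The sharp statements are asymptotic, and the loss $\lambda-\lambda'$ is too large to guide the choice of concrete parameters. They concern the sum over a prescribed set and a coalition fixed independently of enrollment. They do not cover interaction after selection or public-key assumptions. They also exclude enrollment that itself calls the PRF, which can reduce storage in key predistribution \cite{lm,ps}. Determining the optimal gain in those models is a natural next step.

\appendix

\subsection{Proof of Lemma~\ref{lem:mask}}\label{ap:mask}
\begin{IEEEproof}
The number of colluders on a line is binomial with mean at most $c/b$. By the Chernoff bound, some line contains more than $q$ colluders with probability at most $2b\exp(-(c/r)^{1/3}\mu/3)\le\delta/8$. Fix positions for which this does not happen.

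Modify the execution by giving each pair of honest neighbors an independent uniform mask. The two executions can be coupled to agree until the attacker queries a point beginning with $(s_{il},i,l)$ for an honest pair. In the modified execution, the view depends on the polynomials only through $K_C$. Each query names at most one pair, and an honest pair's seed is uniform given $K_C$ by Lemma~\ref{lem:blom}. The executions therefore differ with probability at most $2^{\lambda-\bar\lambda}\le\delta/8$.

A cluster is connected, so the map from its pair masks to its devices' net masks is a homomorphism onto the group of tuples with sum zero. Hence, once masks shared with colluders are removed, its uploads are uniform subject to having sum $\sum_i z_i$. This holds independently across clusters. To simulate the view, sample such tuples, sample the polynomials and the oracle, restore the masks shared with colluders, and run the attacker.
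\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:giant}}\label{ap:giant}
\begin{IEEEproof}
Form a bipartite multigraph whose $2b$ vertices are the lines. Each of the $s\ge r-c_0$ honest selected devices is an independent uniform edge. The clusters are the edge sets of the components. Suppose a set of $u\le b$ vertices contains $xb$ rows and $yb$ columns. A given edge has exactly one endpoint in this set with probability
\begin{equation}\label{eq:cross}
x+y-2xy\ge\frac ub\Big(1-\frac u{2b}\Big)\ge\frac u{2b}.
\end{equation}
A component has a spanning tree and no edge leaving it. We have $\mu=(a/2+o(1))\ln r$ and $s-b\ge2r/3$. For $2\le u\le b$, the expected number of components with $u$ vertices is therefore at most
\[
\binom{2b}{u}u^{u-2}\Big(\frac s{b^2}\Big)^{u-1}e^{-(s-u)u/(2b)}
\le b\,(2e\mu e^{-\mu/3})^u\le r^{1-au/7}.
\]
Choose a constant $u_0\ge2$ for which these bounds sum to at most $\delta/12$ over $u\ge u_0$. The probability that some $u_0$ vertices span at least $v_0$ edges is at most
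\[
(2b)^{u_0}(ru_0^2/b^2)^{v_0}=r^{u_0-v_0+o(1)},
\]
which is at most $\delta/12$ for a large constant $v_0$.

Outside these two events, every component with at most $b$ vertices has fewer than $v_0$ edges. At most one component has more than $b$ vertices, and at most $b$ components contain an edge. So one cluster has at least $s-v_0b\ge r_0$ devices, and all others have fewer than $v_0$.

The number of selected colluders on a line has mean at most $\alpha_0\mu$. Since $\alpha_0\to0$, the probability that some line has at least $\zeta/2$ of them is at most
\[
2b\,(2e\alpha_0\mu/\zeta)^{\zeta/2}
=2b\exp\Big(-\big(\tfrac12-o(1)\big)\mu\sqrt{\ln(1/\alpha_0)}\Big)\le\delta/12.
\]
Otherwise, each honest selected device that is not lonely lies on a line with more than $\zeta/2$ honest selected devices. As $\zeta\ge\mu/\sqrt{\ln r}\to\infty$, its cluster has at least $v_0$ devices and must be the large one.
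\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{ap:upper}
\begin{IEEEproof}
The key length follows from \eqref{eq:key}.

\emph{Privacy.} Consider the following mechanism. It samples the positions and aborts if the event of Lemma~\ref{lem:giant} fails. Otherwise it releases the positions and $\Sigma_B=\sum_{i\in B}v_i$ for every cluster $B$. Each cluster contains a lonely device or at least $r_0$ devices, so its noise variance is at least $\sigma_0^2$. Replacing a record moves the mean of one cluster by at most $2G/m$. The mechanism is thus $\rho$-zCDP by Lemma~\ref{lem:zcdp}.

It remains to account for rounding. Choose a root $o_B$ in each cluster, and write $\{\cdot\}$ for coordinatewise fractional parts. Then
\begin{equation}\label{eq:round}
\sum_{i\in B}z_i=\Big\lfloor\Sigma_B/w-\sum_{i\in B,\ i\ne o_B}\{v_i/w\}\Big\rfloor .
\end{equation}
Given all the $\Sigma_B$, the non-root $v_i$ are jointly Gaussian. A shift $(y_i)$ with entries in $[0,w)$ has squared Mahalanobis length
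\[
\sum_B\Big(\sum_{i\in B,\ i\ne o_B}\frac{\|y_i\|^2}{\sigma_i^2}+\frac1{\sigma_{o_B}^2}\Big\|\sum_{i\in B,\ i\ne o_B}y_i\Big\|^2\Big)
\le\frac{r^3dw^2}{\sigma_0^2}=\frac{\delta^2}4 .
\]
By Pinsker's inequality, it changes the law by at most $\delta/4$ in total variation. A uniformly random shift of this kind makes the fractional parts independent and uniform. We may therefore replace them in \eqref{eq:round} by independent uniform variables at a cost of $\delta/4$. Together with Lemmas~\ref{lem:mask} and~\ref{lem:giant}, this shows that the view is $3\delta/4$-close to a post-processing of the mechanism above.

\emph{Error.} Rows and columns are assigned independently, and $\zeta=o(\mu)$. With $\mu'=(r-1)/b$, the Chernoff bound shows that a device is lonely with probability at most
\[
\big(e^{-\mu'}(e\mu'/\zeta)^\zeta\big)^2=r^{-a+o(1)}.
\]
Thus $\E\|\sum_iv_i-S\|^2\le d\sigma_0^2(r/r_0+r^{1-a+o(1)})$. Rounding moves the sum by at most $rw\sqrt d\le\delta\sigma_0$. If a coordinate wraps around modulo $M$, its error was at least $Mw/2-rG$ and becomes at most $Mw/2+rG$. The ratio of these is at most $(r+1)/(r-1)$. Since $r_0\sim r$, the bound on $1/A$ follows.
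\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:isolated}}\label{ap:isolated}
\begin{IEEEproof}
We measure information in bits. For any distinct devices $i,l_1,\dots,l_{c+1}$, the chain rule gives
\[
\sum_{j=0}^c I(K_i;K_{l_{j+1}}\mid P,K_{l_1},\dots,K_{l_j})\le H(K_i)\le\kappa .
\]
Average over all such sequences. For some $j\le c$, the average of $I(K_i;K_l\mid V)$ over coalitions $C$ of size $j$ and distinct $i,l\notin C$ is at most $\kappa/(c+1)$.

For fixed $C,i,l$ we have $\E[1/L_{il}]\le1$, and so
\[
I(K_i;K_l\mid V)\ge\E\big[\log_2L_{il}+(1/L_{il}-1)\log_2e\big].
\]
The integrand is nonnegative, and it is at least $\lambda'$ when \eqref{eq:link} holds. A random pair outside a random coalition is therefore linked with probability at most $p$.

Draw $C$, the enrollment, and a uniform device $i\notin C$. Let $J$ be the number of devices linked to $i$, so that $\E J\le p(n-j-1)$. Now draw the other $r-1$ members of $\Omega$. They avoid these $J$ devices with probability
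\[
\prod_{v=1}^{r-1}\Big(1-\frac J{n-j-v}\Big)_+\ge\Big(1-\frac J{n-j-r+1}\Big)_+^{r-1}.
\]
The right side is convex and nonincreasing in $J$, and $(n-j-1)/(n-j-r+1)$ is nondecreasing in $j$. By Jensen's inequality, $i$ is isolated with probability at least $\pi$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:main}}\label{ap:main}
\begin{IEEEproof}
We may assume $\hat X\in[-r,r]^d$, since projecting onto this cube does not increase the error. Set
\[
N=\Big\lfloor\frac{2^\lambda}{rQ}\Big\rfloor-1,\qquad
\delta_0=\frac{\delta^3}{2048\,r^5Q^2},\qquad
\vartheta=\frac{\delta}{10\,r^2Q}.
\]
The attacker first simulates each selected device $i$ a total of $N$ times, using the true oracle. Each simulation uses a fresh key drawn from the law of $K_i$ given $V$, a fresh uniform $x_i$, and fresh coins. Let $\mathcal T$ be the resulting table of queries and answers. The attacker then runs the decoder on the real uploads. In total it makes at most $(rN+1)Q\le2^\lambda$ queries. Its lists are defined in Step 4.

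\emph{Step 1: Unlinked devices rarely share a query outside $\mathcal T$.}
Fix $C$, $\Omega$, $V$ and distinct $i,l\in\Omega$. Let $\mathcal B$ be the event that the real runs of $i$ and $l$ share a query that occurs in none of the simulations of $i$.

Suppose first that $K_i$ and $K_l$ are drawn independently from their laws given $V$. Condition on $F$ and on the run of $l$. The real run of $i$ and its $N$ simulations are then independent and identically distributed. If one run queries a given point with probability $y$, then the real run alone queries it with probability $y(1-y)^N\le1/(N+1)$. A union bound over the queries of $l$ gives $\Pr[\mathcal B]\le Q/(N+1)$.

On unlinked pairs of keys, the true joint law is at most $2^{\lambda'+2}$ times this product law. The other variables that determine $\mathcal B$ are independent of $(K_i,K_l)$ given $V$. Since $N+1\ge2^\lambda/(2rQ)$, the probability that some unlinked pair shares a query outside $\mathcal T$ is at most
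\begin{equation}\label{eq:collision}
\binom r2\,2^{\lambda'+2}\frac Q{N+1}\le4r^3Q^2\,2^{\lambda'-\lambda}=\delta_0 .
\end{equation}

\emph{Step 2: An ideal experiment with independent blocks.}
Let $W$ consist of $C$, $\Omega$, $P$, all keys, the attacker's simulations, and the decoder's coins. Given $W$, the real inputs and device coins keep their original independent laws, and $F$ is uniform outside $\mathcal T$.

Partition $\Omega$ into \emph{blocks}. Each isolated device is a block, and the remaining devices, if any, form one more block. This partition is determined by $W$, and devices in different blocks are unlinked.

In the ideal experiment, each block $B$ uses its own oracle $F_B$. These oracles agree with $\mathcal T$ and are otherwise independent and uniform. Let $Z_B$ consist of $F_B$ and the vectors $x_i$ and coins of the devices in $B$. Let $\mathcal Q_B$ be the set of points that these devices query.

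We maintain a transcript, which initially contains the uploads. Call a decoder query \emph{new} if it is neither in $\mathcal T$ nor a repetition of an earlier decoder query. Queries that are not new receive their known answers. A block $B$ \emph{claims} a new query $\chi$ if
\[
\Pr[\chi\in\mathcal Q_B\mid W,\text{ current transcript}]\ge\vartheta .
\]
Every claimant appends $F_B(\chi)$ to the transcript, and the decoder receives the first claimant's value. If no block claims $\chi$, a fresh uniform bit is appended and given to the decoder.

Given $W$, the next query and its claimants are determined by the current transcript. The event that the transcript takes a specified value is therefore an intersection of events, each involving only one $Z_B$ or only the fresh bits. This gives the following property at every step.
\begin{quote}
$(\ast)$ Given $W$ and the transcript, the $Z_B$ are independent. The law of $Z_B$ is its law given $W$, conditioned only on the uploads of $B$ and the values that $B$ has appended.
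\end{quote}

\emph{Step 3: The two experiments are close.}
We say that the ideal experiment \emph{fails} if one of the following occurs:
\begin{enumerate}
\item[(a)] two blocks query the same point outside $\mathcal T$;
\item[(b)] a new decoder query lies in $\mathcal Q_B$ for a block $B$ that does not claim it;
\item[(c)] two blocks claim the same query.
\end{enumerate}
Sample all oracles lazily, running the devices first and then the decoder. Until a failure occurs, each previously queried point receives its previous answer, and every other point receives a fresh uniform bit. This is also the rule in the real experiment. Hence we can couple the experiments so that their inputs, uploads, decoder queries, answers and outputs agree unless the ideal one fails.

Event (a) is the only failure possible while the devices run, so \eqref{eq:collision} gives $\Pr[\text{(a)}]\le\delta_0$. The definition of a claim and a union bound give $\Pr[\text{(b)}]\le Qr\vartheta$. Now condition on $W$ and the transcript just before the first query with two claimants. By $(\ast)$, both claimants have queried that point with probability at least $\vartheta^2$. Thus $\vartheta^2\Pr[\text{(c)}]\le\Pr[\text{(a)}]$. The total failure probability $\delta_1$ satisfies
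\begin{equation}\label{eq:fail}
\delta_1\le Qr\vartheta+2\delta_0/\vartheta^2\le\delta/(5r).
\end{equation}

\emph{Step 4: The lists.}
In the ideal experiment, let $\bar x_i$ be the mean of $x_i$ given $W$ and the final transcript. Suppose $i$ is isolated. By $(\ast)$, both its claims and $\bar x_i$ can be computed from $(P,\Omega,\mathcal T,K_i,Y_i)$ and the values that it has appended. If there is no failure, these values are the answers that the decoder received.

The real attacker knows all of this except $K_i$. For each $i\in\Omega$ and each of the $2^\kappa$ candidate keys, it treats $i$ as a block with that key. It goes through the decoder's new queries in order, determines whether this block claims each one, and conditions on the decoder's answer if so. It adds the final conditional mean of $x_i$ to $\mathcal L_i$, or adds $0$ if a conditioning event has probability zero. This takes no further oracle queries. Unless the ideal experiment fails, $\bar x_i\in\mathcal L_i$ for every isolated $i$.

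\emph{Step 5: The error.}
In the ideal experiment, $\hat X$ is determined by $W$ and the transcript. Its conditional squared error is therefore at least the conditional variance of $\sum_ix_i$. By $(\ast)$, the variances of the blocks add. Hence
\[
\E_{\rm ideal}\Big\|\hat X-\sum_ix_i\Big\|^2
\ge\E\sum_{i\text{ isolated}}\|x_i-\bar x_i\|^2
=\E\sum_{i\text{ isolated}}\big(d-\langle\bar x_i,x_i\rangle\big).
\]
Every term of the last sum is nonnegative, and it is at least $(1-\beta)d$ unless $\langle\bar x_i,x_i\rangle>\beta d$. By Step 4, the expected number of isolated devices satisfying this last inequality is at most $r(\varepsilon_\beta+\delta_1)$. By Lemma~\ref{lem:isolated}, the ideal error is thus at least $rd(1-\beta)(\pi-\varepsilon_\beta-\delta_1)$.

The squared error never exceeds $4r^2d$, so returning to the real experiment loses at most $4r^2d\delta_1$. Finally, $(4r+1)\delta_1\le\delta$ by \eqref{eq:fail}, which proves the lemma.
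\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{ap:lower}
\begin{IEEEproof}
Let $h=\lfloor\sqrt{d/(32\rho)}\rfloor$. Assumption~\ref{as:size} gives $1\le h\le m$, and hence $h^2\ge d/(128\rho)$. For $x\in\{-1,1\}^d$, let $D(x)$ consist of $h$ copies of $Gx/\sqrt d$ and $m-h$ zero records. Its mean is $\nu x$, where
\[
\nu^2=\frac{h^2G^2}{m^2d}\ge\frac{\sigma_0^2}{256}.
\]
Unselected devices hold zero records throughout.

Suppose an honest selected device $i$ holds $D(x_i)$, where $x_i$ is uniform and independent of the other datasets. We claim that every list $\mathcal L\subset[-1,1]^d$ of at most $2^\kappa$ vectors computed from an attacker's view satisfies
\begin{equation}\label{eq:list}
\Pr\Big[\max_{y\in\mathcal L}\langle y,x_i\rangle>d/2\Big]\le2\delta .
\end{equation}
At a cost of $\delta$, replace the view by $\mathcal M(D)$ from Definition~\ref{def:private}. Let $D'$ be $D$ with the records of device $i$ set to zero. Then $\mathcal M(D')$ is independent of $x_i$. By Hoeffding's inequality, the event in \eqref{eq:list} has probability at most $2^\kappa e^{-d/8}$ when the list is computed from $\mathcal M(D')$.

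For each fixed value of the data, Lemma~\ref{lem:zcdp} gives $R_2(\mathcal M(D)\|\mathcal M(D'))\le2h^2\rho\le d/16$. By the Cauchy--Schwarz inequality, the probability under $\mathcal M(D)$ is at most
\[
\big(e^{d/16}\,2^\kappa e^{-d/8}\big)^{1/2}\le e^{\kappa-d/32}\le\delta .
\]
This proves \eqref{eq:list}.

Now give each selected device the dataset $D(x_i)$, and apply Lemma~\ref{lem:main} with $\hat X=\hat S/\nu$ and $\beta=1/2$. By \eqref{eq:list}, $\varepsilon_{1/2}\le2\delta$, so
\[
\E\|\hat S-S\|^2\ge\nu^2rd\,(\pi-4\delta)/2 .
\]
The worst-case error is at least this average, which gives the first bound.

For the second bound, give $D(x_i)$ to one selected device and zero records to the rest. The attacker runs the decoder and projects $\hat S/\nu$ onto $[-1,1]^d$ to obtain $y$. By \eqref{eq:list}, with probability at least $1-2\delta$ we have $\langle x_i-y,x_i\rangle\ge d/2$, and hence $\|x_i-y\|^2\ge d/4$. The error is thus at least $(1-2\delta)\nu^2d/4$.
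\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:exact}}\label{ap:exact}
\begin{IEEEproof}
\emph{Lower bound.} Use independent uniform inputs $x_i\in\{-1,1\}^d$. Since $M>2r$, their sum modulo $M$ determines their integer sum. The decoder therefore gives an estimate in $[-r,r]^d$ with mean squared error at most $4r^2d\delta$.

Fix distinct $i,l\in\Omega$, and let $y\in[-1,1]^d$ be any randomized function of the sum. Condition on $x_i+x_l$, on the other inputs and on $y$. On the coordinates where $x_i+x_l$ is zero, the entries of $x_i$ remain independent uniform signs. Each coordinate is of this kind independently with probability $1/2$, and every other coordinate contributes at most $1$ to $\langle y,x_i\rangle$. For $\eta>0$, it follows that
\[
\E e^{\eta\langle y,x_i\rangle}\le\big(\tfrac12e^\eta+\tfrac12\cosh\eta\big)^d\le e^{(\eta/2+\eta^2/2)d}.
\]
The last step is Hoeffding's lemma for a random sign of mean $1/2$. Taking $\eta=1/4$ gives $\Pr[\langle y,x_i\rangle>3d/4]\le e^{-d/32}$.

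Security and a union bound over the list now give $\varepsilon_{3/4}\le\delta+2^\kappa e^{-d/32}\le2\delta$. By Lemma~\ref{lem:main}, $(\pi-2\delta)/4-\delta\le4r\delta$, so $\pi\le(16r+6)\delta\le19r\delta$. Substituting \eqref{eq:pi} gives \eqref{eq:exact}.

In the asymptotic regime of the theorem, every $\kappa\le\lambda(c/r)\ln(1/\delta)$ satisfies the dimension condition. The right side of \eqref{eq:exact} is then $(1-o(1))\lambda(c/r)\ln(1/\delta)$.

\emph{Upper bound.} Fix $\eta>0$, and use the grid with $b=\lfloor r/((1/2+\eta)\ln(1/\delta))\rfloor$. Then $b\to\infty$, $\mu\sim(1/2+\eta)\ln(1/\delta)$ and $\ln b=o(\mu)$. Each device masks its input as in Algorithm~\ref{alg}, without noise or rounding. The decoded sum is always correct.

If there is more than one cluster, the multigraph of Appendix~\ref{ap:giant} has a component with $u$ vertices for some $2\le u\le b$. By \eqref{eq:cross}, this has probability at most
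\[
\sum_{u=2}^b(2b)^u\exp\Big(-\frac sb\,u\Big(1-\frac u{2b}\Big)\Big)\le b\,e^{-(2-o(1))\mu}\le\frac\delta4 .
\]
Here we used $s/b\sim\mu$ and $u(1-u/(2b))\ge\max\{u/2,\,2-2/b\}$. When there is a single cluster, Lemma~\ref{lem:mask} simulates the view from the honest sum. The protocol is therefore $\delta$-secure. By \eqref{eq:key}, its key length is $(1+2\eta+o(1))\lambda(c/r)\ln(1/\delta)$. Since $\eta>0$ was arbitrary, the theorem follows.
\end{IEEEproof}

\end{document}
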